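\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\H}{\mathbb{H}}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fB}{\mathfrak{B}}
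\newcommand{\fC}{\mathfrak{C}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\td}{\widetilde{\mathfrak{d}}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Kolmogorov equations for SCBF with trace class noise and jumps]{Kolmogorov equations for stochastic convective Brinkman--Forchheimer equations on the torus: all supercritical exponents, trace class Wiener noise and an optimal jump moment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{47D07, 60H15, 47H06, 35R15}
\keywords{Convective Brinkman--Forchheimer equations, Kolmogorov operator, L\'evy noise, essential $m$-dissipativity}

\begin{abstract}
We study the Kolmogorov operator of the incompressible stochastic convective Brinkman--Forchheimer equations
\[
\mathrm{d}u+[-\mu\Delta u+(u\cdot\nabla)u+\alpha u+\beta|u|^{r-1}u+\nabla\mathsf{p}]\d t=\sqrt Q\d W+\int_ZG(z)\widetilde\pi(\mathrm{d}t,\mathrm{d}z)
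\]
on $\T^d$, $d\ge2$, where $\mu,\beta>0$, $\alpha\geq0$, and either $r>3$, or $r=3$ and $4\beta\mu>1$. Let $\eta$ be any infinitesimally invariant probability measure of finite mean energy. We prove that the operator is essentially $m$-dissipative in $L^2(\eta)$ if $Q$ is of trace class and the jumps have a second moment in $H^1\cap L^{r+1}$ and a moment of order $r+1$ in $L^{r+1}$. This removes from a theorem of Gautam and Mohan the restriction $r\le5$ in three dimensions, the largeness of $\alpha$, and the $H^1$-regularity of the Wiener noise. In $L^p(\eta)$, $1<p<2$, the moment of order $r+1$ is replaced by a moment of order $r(p-1)+1$ of the large jumps. In $L^1(\eta)$, square integrable $L^2$-valued jumps suffice. For square integrable jumps in a finite-dimensional subspace of $H^1\cap L^{r+1}$ and $1<p\le2$, the moment of order $r(p-1)+1$ is also necessary.
\end{abstract}

\maketitle

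\section{Introduction}

The convective Brinkman--Forchheimer equations describe an incompressible fluid in a porous medium. They arise from the Navier--Stokes equations by adding a linear and a nonlinear drag. We consider their stochastic version (SCBF) on $\T^d=\R^d/\mathbb Z^d$:
\begin{equation}\label{scbf}
\left\{
\begin{aligned}
&\mathrm{d}u+[-\mu\Delta u+(u\cdot\nabla)u+\alpha u+\beta|u|^{r-1}u+\nabla\mathsf p]\d t=\sqrt Q\d W+\int_ZG(z)\widetilde\pi(\mathrm{d}t,\mathrm{d}z),\\
&\nabla\cdot u=0.
\end{aligned}\right.
\end{equation}
Here $u$ is the velocity, $\mathsf p$ is the pressure, $W$ is a cylindrical Wiener process, and $\widetilde\pi$ is an independent compensated Poisson random measure with intensity $\lambda$. Throughout the paper,
\begin{equation}\label{range}
d\ge2,\qquad \mu,\beta>0,\qquad\alpha\ge0,\qquad\text{and either } r>3,\text{ or } r=3 \text{ and } 4\beta\mu>1.
\end{equation}
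It\^o's formula associates with \eqref{scbf} an integro-differential operator $\cN_0$ acting on exponential functions, the Kolmogorov operator. Given an invariant measure $\eta$, we ask whether $\cN_0$ is essentially $m$-dissipative in $L^2(\eta)$, that is, whether its closure is the whole generator of the transition semigroup.

\subsection{Literature survey}
The general theory is presented in \cite{DP}. Barbu, Da Prato and Debussche \cite{BDD} treated the two-dimensional Navier--Stokes equations with Gaussian noise and large viscosity. The two-dimensional SCBF equations with $r\in\{1,2,3\}$ were treated under a condition of the same kind in \cite{GM1}. For singular dissipative drifts, Da Prato and R\"ockner \cite{DR} proved essential $m$-dissipativity in $L^2(\eta)$ assuming, among other things, that the nonlinear drift is square integrable with values in the state space. Lescot and R\"ockner \cite{LR} studied the corresponding problem with L\'evy noise. In the variational setting there are results in $L^1(\eta)$, by Marinelli and Ziglio \cite{MZ} for jump noise and monotone drifts that admit a suitable regularization, and by Marinelli and Scarpa \cite{MS} for semilinear equations with Gaussian noise.

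The closest work is that of Gautam and Mohan. In \cite[Theorem 5.2]{GM} they obtain essential $m$-dissipativity in $L^2(\eta)$ for \eqref{scbf} under the following assumptions, where $\cA$ is the Stokes operator.
\begin{itemize}
\item[(a)] Either $d=2$ and $r>3$, or $d=3$ and $3<r\le5$, or $d\in\{2,3\}$, $r=3$ and $2\beta\mu\ge1$.
\item[(b)] $\alpha>0$, and $\alpha>\frac{r-3}{2\mu(r-1)}\big[\frac{4}{\beta\mu(r-1)}\big]^{2/(r-3)}$ if $r>3$. Under this condition any two trajectories approach each other exponentially fast.
\item[(c)] $\cA^{1/2}Q^{1/2}$ is Hilbert--Schmidt.
\item[(d)] $\int_Z\|G\|_{H^1}^{2m}\d\lambda<\infty$ for $m=1,2,3$ and $m=\frac{r+1}2$.
\end{itemize}
The value $m=1$ is not listed in their statement. It is automatic if $\lambda(Z)<\infty$. Otherwise it is needed in the proof of \cite[Proposition 4.3]{GM}, where a multiple of $\|G(z)\|_{H^1}^2$ has to be integrated against $\lambda$, so we count it among their assumptions.

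\subsection{Difficulties and approaches}
The usual proof solves the resolvent equation for a regularized drift and bounds the gradient of the solution. It then concludes from the square integrability of $\|\cA u\|_{L^2}$ and $\||u|^r\|_{L^2}$ with respect to $\eta$. Assumptions (a), (c) and (d) provide this integrability in \cite{GM}. No such estimate is available when $Q$ is only of trace class, and we proceed in three steps.

First, we regularize the solutions of finite-dimensional resolvent equations by an envelope of Lasry--Lions type \cite{LL} at a scale $\delta$. That convex envelopes preserve supersolutions is an idea of Alvarez, Lasry and Lions \cite{ALL}. We show that the resulting error $T_\delta$ in the resolvent equation satisfies
\[
-C\delta\le T_\delta(u)\le C\delta^{-1}(1+\omega_\delta(u)),
\]
where $\omega_\delta(u)$ is the largest decrease of a convex energy $E$ that can be achieved by moving $u$ a distance at most $\delta$ in $L^2$. By invariance of $\eta$, the lower bound improves to $\|T_\delta\|_{L^1(\eta)}\le C\delta$.

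Second, we test the invariance of $\eta$ with functions of the distances to the sublevel sets of $E$. This is an infinite-dimensional relative of Stampacchia's truncation method. It shows that $\omega_\delta\le C\log(1/\delta)$ up to a remainder of order $\delta$ in $L^2(\eta)$.

These bounds miss boundedness of $T_\delta$ in $L^2(\eta)$ by a logarithmic factor. In the third step we absorb this factor by a duality argument, choosing $\delta$ according to the dual function.

\subsection{Novelties and advantages}
Our main result is Theorem \ref{main}. For $p=2$ it states that, under \eqref{range}, the operator $\cN_0$ is essentially $m$-dissipative in $L^2(\eta)$ for every infinitesimally invariant probability measure $\eta$ of finite mean energy, provided that
\[
\Tr Q<\infty,\qquad\int_Z\big(\|G\|_{H^1}^2+\|G\|_{L^{r+1}}^2+\|G\|_{L^{r+1}}^{r+1}\big)\d\lambda<\infty .
\]
In the range (a) one has $H^1\subset L^{r+1}$, so (d) implies our condition on $G$. The improvements are the following.
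\begin{enumerate}
\item \textbf{All supercritical exponents in all dimensions.} Every $r>3$ is allowed, in particular $r>5$ for $d=3$. For $r=3$, the condition $2\beta\mu\ge1$ becomes $4\beta\mu>1$.
\item \textbf{No large damping.} Every $\alpha\ge0$ is allowed. Uniqueness of the invariant measure is not used.
\item \textbf{Trace class Wiener noise.} Assumption (c) is removed for all these $r$ and $d$.
\item \textbf{An optimal moment.} For $1<p\le2$ and jumps that are square integrable in $H^1\cap L^{r+1}$, the result holds in $L^p(\eta)$ if the large jumps have a moment of order $r(p-1)+1$ in $L^{r+1}$. This order cannot be lowered (Theorem \ref{sharp}). For $p=1$ it suffices that $\int_Z\|G\|_{L^2}^2\d\lambda<\infty$.
\end{enumerate}
We do not treat $p>2$ or domains with boundary. We also do not claim that the spatial regularity of the jumps required for $p>1$ is necessary.

\subsection{Organization of the article}
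Section \ref{sec2} contains the deterministic estimates. Section \ref{sec3} introduces the noise, the Kolmogorov operator and the measures under consideration. The estimates for these measures are proved in Section \ref{sec4}. Section \ref{sec5} contains the main theorem, its sharpness, and two consequences.

\section{Mathematical framework}\label{sec2}

The constants $C,c>0$ may change from line to line. They may depend on the parameters in \eqref{range}, on the noise, on $p$ and on $\eta$. They do not depend on the auxiliary parameters $n,\delta,a,\Lambda,N$ unless this is indicated.

\subsection{Function spaces}
Let $\H$ be the space of divergence free fields in $L^2(\T^d;\R^d)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. No condition is imposed on the mean. Set
\[
\V=\H\cap H^1,\qquad \X=\V\cap L^{r+1},\qquad \|u\|_\X=\|u\|_{H^1}+\|u\|_{L^{r+1}},\qquad\gamma=\frac r{r+1}\in\Big[\frac34,1\Big).
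\]
The space $\X$ is separable and reflexive, and $\X\subset\H\subset\X'$, with duality pairing $\langle\cdot,\cdot\rangle$. Let $P_n$ be the projection onto the Fourier modes $k$ with $\max_j|k_j|\le n$, and let $\H_n=P_n\H$. These projections are uniformly bounded on $L^{r+1}$ and converge strongly to the identity there \cite[Section 4.1]{Gr}. Hence $P_nu\to u$ in $\X$ for every $u\in\X$.

The \emph{energy} is
\[
E(u)=\frac\mu2\|\nabla u\|^2+\frac\beta{r+1}\|u\|_{L^{r+1}}^{r+1}\quad(u\in\X),\qquad E=+\infty\ \text{ on }\H\setminus\X .
\]
It is even, convex and lower semicontinuous on $\H$, and of class $C^1$ on $\X$. The sets $K_\ell=\{E\le\ell\}$ are convex and compact in $\H$, and
\begin{equation}\label{Ebasic}
E(u+v)\le2^r(E(u)+E(v)),\qquad\|u\|^{r+1}\le CE(u),\qquad E(P_nu)\le CE(u).
\end{equation}

\subsection{Linear, bilinear and nonlinear operators}
For $u,w\in\X$ define
\[
\langle\cA u,w\rangle=\int\nabla u:\nabla w,\qquad\langle\fB(u),w\rangle=-\int(u\cdot\nabla)w\cdot u,\qquad\langle\fC(u),w\rangle=\int|u|^{r-1}u\cdot w,
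\]
with integrals over $\T^d$, and put
\[
\cM(u)=E'(u)=\mu\cA u+\beta\fC(u),\qquad\cF(u)=\cM(u)+\fB(u)+\alpha u .
\]
Since $r+1\ge4$, these maps are continuous from $\X$ to $\X'$. By density, $\int(u\cdot\nabla)w\cdot w=0$ for $u,w\in\X$. Together with H\"older's inequality this gives
\begin{equation}\label{growth}
\|\cM(u)\|_{\X'}+\|\cF(u)\|_{\X'}\le C(1+E(u))^\gamma,\qquad\langle\cF(u),u\rangle\ge\langle\cM(u),u\rangle\ge E(u).
\end{equation}
Young's inequality gives
\begin{equation}\label{young}
|\langle\cF(u),w\rangle|\le C(1+E(u)+E(w)).
\end{equation}

Set
\[
\fd(u,v)=\langle\cM(u)-\cM(v),u-v\rangle,\qquad\td(u,v)=\fd(u,v)+\|u-v\|^2 .
\]
With $w=u-v$ and $m=\frac12(|u|^{r-1}+|v|^{r-1})$, we have pointwise
\begin{equation}\label{pointwise}
(|u|^{r-1}u-|v|^{r-1}v)\cdot w=m|w|^2+\tfrac12(|u|^{r-1}-|v|^{r-1})(|u|^2-|v|^2)\ge m|w|^2
\end{equation}
and $\big||u|^{r-1}u-|v|^{r-1}v\big|\le Cm|w|$. Therefore
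\begin{equation}\label{dsize}
\fd(u,v)\ge\mu\|\nabla w\|^2+\beta\int m|w|^2,\qquad\fd(u,v)\asymp\|\nabla w\|^2+\int\big(|v|^{r-1}|w|^2+|w|^{r+1}\big),
\end{equation}
where $\asymp$ denotes a two-sided bound. In particular, $cE(u-v)\le\fd(u,v)\le C(E(u)+E(v))$.

By \eqref{range}, there are $\vartheta\in(0,1)$ and $C_0\ge0$ such that
\begin{equation}\label{theta}
t^2\le4\beta\mu\vartheta^2t^{r-1}+C_0^2\qquad(t\ge0).
\end{equation}
We put $\theta=(1-\vartheta)/2$. The first estimate below is a variant of the monotonicity estimates in \cite[Theorems 2.2 and 2.3]{Mo}.

\begin{lemma}\label{lemmono}
There are $\varrho\ge0$ and $C_*\geq1$ such that, for all $u,v,v'\in\X$,
\begin{align}
\langle\cF(u)-\cF(v),u-v\rangle&\ge\theta\,\fd(u,v)-\varrho\|u-v\|^2,\label{mono}\\
|\langle\cF(u)-\cF(v),u-v'\rangle|&\le C_*\,\td(u,v)^{1/2}\big(\td(u,v)+\td(u,v')\big)^{1/2}.\label{three}
\end{align}
\end{lemma}

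\begin{proof}
Let $w,m$ be as above and let $\bar u=(u+v)/2$. Then $u\otimes u-v\otimes v=\bar u\otimes w+w\otimes\bar u$. Since $|\bar u|^2\le\frac12(|u|^2+|v|^2)$, \eqref{theta} gives
\begin{equation}\label{uw}
\big\||\bar u||w|\big\|\le2\vartheta\sqrt{\beta\mu}\,\|m^{1/2}w\|+C_0\|w\| .
\end{equation}
Hence, by \eqref{dsize},
\[
|\langle\fB(u)-\fB(v),w\rangle|=\Big|\int(w\cdot\nabla)w\cdot\bar u\Big|\le\vartheta\,\fd(u,v)+C_0\|\nabla w\|\|w\|\le(\vartheta+\theta)\fd(u,v)+\varrho\|w\|^2 .
\]
As $\vartheta+\theta=1-\theta$ and $\alpha\geq0$, this proves \eqref{mono}.

Let $w'=u-v'$. The Cauchy--Schwarz inequality and \eqref{uw} give
\[
|\langle\cF(u)-\cF(v),w'\rangle|\le C\,\td(u,v)^{1/2}\Big(\|w'\|_{H^1}^2+\int m|w'|^2\Big)^{1/2}.
\]
Now $m|w'|^2\le C(|u|^{r-1}|w'|^2+|w'|^{r+1}+|w|^{r+1})$, so \eqref{three} follows from \eqref{dsize}.
\end{proof}

The next lemma is a form of the estimate behind the regularity theorem of Hajduk and Robinson \cite{HR}, where the threshold $4\beta\mu=1$ appears. We need it without assuming $v\in H^2$.

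\begin{lemma}\label{lemreg}
If $v\in\X$ and $\cM(v)\in\H$, then $\cF(v)\in\H$ and
\[
\|\cF(v)-\cM(v)\|\le\vartheta\|\cM(v)\|+C(1+E(v))^{1/2},\qquad\|\cM(v)\|\ge cE(v)^\gamma .
\]
In particular, $\|\cF(v)\|\le C(1+\|\cM(v)\|)$.
\end{lemma}

\begin{proof}
Let $\partial_j^h$ be the difference quotient of step $h$ in the $j$th direction, and let $\cA_h=-\sum_j\partial_j^{-h}\partial_j^h$. Then $\cA_hv\in\X$. The symbol of $\cA_h$ lies between $0$ and that of $-\Delta$, so $\langle\cA v,\cA_hv\rangle\ge\|\cA_hv\|^2$. Consequently
\[
\beta\sum_j\int\partial_j^h(|v|^{r-1}v)\cdot\partial_j^hv\le\|\cM(v)\|\|\cA_hv\|-\mu\|\cA_hv\|^2\le\frac{\|\cM(v)\|^2}{4\mu}.
\]
By \eqref{pointwise} and Fatou's lemma along a suitable sequence $h\to0$, we obtain $4\beta\mu\int|v|^{r-1}|\nabla v|^2\le\|\cM(v)\|^2$. Then \eqref{theta} yields $\|(v\cdot\nabla)v\|\le\vartheta\|\cM(v)\|+C_0\|\nabla v\|$, which gives the first estimate. The second follows from $E(v)\le\|\cM(v)\|\|v\|$ and \eqref{Ebasic}.
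\end{proof}

\subsection{Sublevel sets of the energy}
For $\ell>0$ let $\Pi_\ell$ be the metric projection of $\H$ onto $K_\ell$, and let
\[
U_\ell(u)=\tfrac12\dist(u,K_\ell)^2 .
\]
The function $U_\ell$ is convex and $C^1$ on $\H$, and its gradient $DU_\ell(u)=u-\Pi_\ell u$ is $1$-Lipschitz. The map $\ell\mapsto\dist(u,K_\ell)$ is convex, hence continuous on $(0,\infty)$. The map $\ell\mapsto\Pi_\ell u$ is also continuous, since $\|\Pi_\ell u-\Pi_{\ell'}u\|^2\le2|U_\ell(u)-U_{\ell'}(u)|$.

\begin{lemma}\label{lemlevel}
Let $c_0=\theta/2$. There is $\ell_0\ge2$ such that
\[
\langle\cF(u),DU_\ell(u)\rangle\ge c_0(E(u)-\ell)_+\qquad\text{for all }u\in\X,\ \ell\ge\ell_0 .
\]
\end{lemma}

\begin{proof}
We may assume $E(u)>\ell$. Put $v=\Pi_\ell u$ and $t=\|u-v\|>0$. Since $E(0)<\ell$, the Lagrange multiplier rule for convex problems in $\X$ gives $E(v)=\ell$ and $u-v=\tau\cM(v)$ with $\tau>0$. Thus $\cM(v)\in\H$.

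Since $\gamma>1/2$, Lemma \ref{lemreg} shows that $\|\cF(v)-\cM(v)\|\le(1-\theta)\|\cM(v)\|$ if $\ell_0$ is large. Hence $\langle\cF(v),u-v\rangle\ge\theta\langle\cM(v),u-v\rangle$. Adding \eqref{mono}, we get
\[
\langle\cF(u),u-v\rangle\ge\theta\langle\cM(u),u-v\rangle-\varrho t^2 .
\]
Moreover, if $\ell_0$ is large, then for every $t>0$
\[
\langle\cM(u),u-v\rangle=\fd(u,v)+t\|\cM(v)\|\ge ct^{r+1}+c\ell^\gamma t\ge2\varrho t^2/\theta .
\]
Finally, $\langle\cM(u),u-v\rangle\ge E(u)-\ell$ by convexity.
\end{proof}

For $u\in\X$ and $0<\delta\le1$ define
\[
\omega_\delta(u)=E(u)-\min_{\|y-u\|\le\delta}E(y)\in[0,E(u)].
\]
The minimum is a convex and locally bounded function of $u\in\X$, so $\omega_\delta$ is continuous on $\X$. By definition,
\begin{equation}\label{omegadist}
\dist(u,K_\ell)\le\delta\quad\text{whenever}\quad\ell\ge E(u)-\omega_\delta(u).
\end{equation}
The choice $y=(1-t)u$ with $t=\min\{1,\|u\|^{-1}\}$ gives $\omega_1(u)\ge tE(u)$. By \eqref{Ebasic},
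\begin{equation}\label{omegaone}
\omega_1(u)\ge cE(u)^\gamma\quad\text{if }E(u)\ge1 .
\end{equation}

\begin{lemma}\label{lemomega}
For $u,v\in\X$ and $0<\delta\le1$, with $\omega=\omega_\delta(u)$,
\[
|\langle\cF(u),u-v\rangle|\le C\Big(1+\frac\omega\delta\Big)\|u-v\|+C(\omega+\delta^2)+C(\omega+\delta^2)^{1/2}\,\td(u,v)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $y$ be a minimizer in the definition of $\omega$. The multiplier rule gives $\cM(y)=\tau(u-y)$ with $\tau\ge0$ and $\tau(\|u-y\|-\delta)=0$. Thus $\langle\cM(y),u-y\rangle=\delta\|\cM(y)\|$. By \eqref{dsize}, $\fd(y+t(u-y),y)\ge ct^{r+1}\fd(u,y)$ for $0\le t\le1$. Hence
\[
\omega=\delta\|\cM(y)\|+\int_0^1\fd\big(y+t(u-y),y\big)\frac{\mathrm{d}t}t\ge\delta\|\cM(y)\|+c\,\fd(u,y).
\]
It follows that $\td(u,y)\le C(\omega+\delta^2)$ and, by Lemma \ref{lemreg}, that $\|\cF(y)\|\le C(1+\omega/\delta)$. Now write $\cF(u)=\cF(y)+(\cF(u)-\cF(y))$ and apply \eqref{three}.
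\end{proof}

\section{The SCBF system perturbed by jump noise}\label{sec3}

After the Leray projection, \eqref{scbf} takes the form
\begin{equation}\label{abstract}
\mathrm{d}Y+\cF(Y)\d t=\sqrt Q\d W+\int_ZG(z)\widetilde\pi(\mathrm{d}t,\mathrm{d}z),\qquad Y(0)=y\in\H .
\end{equation}

\subsection{Stochastic setting}
Let $(Z,\lambda)$ be a $\sigma$-finite measure space, $G:Z\to\H$ a measurable map, and $Q$ a nonnegative self-adjoint operator on $\H$. We always assume
\begin{equation}\label{noise}
q:=\frac12\Tr Q+\frac12\int_Z\|G\|^2\d\lambda<\infty .
\end{equation}
For results in $L^p$ with $1<p\le2$ we use the following condition. It concerns the jumps only.

\begin{hypothesis}\label{hyp}
The map $G$ takes values in $\X$ and, with $s_p=r(p-1)+1$,
\[
\int_Z\|G\|_\X^2\d\lambda+\int_{\{\|G\|_{L^{r+1}}>1\}}\|G\|_{L^{r+1}}^{s_p}\d\lambda<\infty .
\]
\end{hypothesis}

\subsection{The Kolmogorov operator and invariant measures}
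A function $\varphi$ on $\H_n$ is identified with the function $\varphi\circ P_n$ on $\H$. Write
\begin{gather*}
\cR\varphi(u;h)=\varphi(u+h)-\varphi(u)-(D\varphi(u),h),\\
\cL\varphi(u)=\frac12\Tr[QD^2\varphi(u)]+\int_Z\cR\varphi(u;G)\d\lambda,\qquad\cN_0\varphi(u)=\cL\varphi(u)-\langle\cF(u),D\varphi(u)\rangle\quad(u\in\X).
\end{gather*}
By Taylor's formula, $|\cL\varphi|\le q\sup\|D^2\varphi\|$. As the domain of the \emph{Kolmogorov operator} $\cN_0$ we take
\[
\sE=\operatorname{span}\Big\{\cos(h,\cdot),\ \sin(h,\cdot):h\in\bigcup_n\H_n\Big\}.
\]
This algebra is dense in $L^p(\eta)$ for every Borel probability measure $\eta$ on $\H$ and every $1\le p<\infty$.

\begin{definition}
A Borel probability measure $\eta$ on $\H$ is called \emph{stationary} if it has finite mean energy and is infinitesimally invariant, that is,
\[
\int E\d\eta<\infty\qquad\text{and}\qquad\int\cN_0\varphi\d\eta=0\quad\text{for all }\varphi\in\sE .
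\]
\end{definition}

Stationary measures exist. Indeed, by It\^o's formula, \eqref{growth} and the Krylov--Bogoliubov theorem, the Galerkin approximation of \eqref{abstract} in $\H_n$ has an invariant measure $\eta_n$ with $\int E\d\eta_n\le q$. A subsequence converges weakly to some $\eta$ with $\int E\d\eta\le q$. For $\varphi\in\sE$, the function $\cN_0\varphi$ is $O((1+E)^\gamma)$ and is $\H$-continuous on each $K_\ell$. So for $\varepsilon>0$ the functions $\varepsilon E\pm\cN_0\varphi$, extended by $+\infty$ outside $\X$, are lower semicontinuous and bounded below. This gives $|\int\cN_0\varphi\d\eta|\le\varepsilon q$.

We say that \eqref{abstract} is \emph{well posed} if it has pathwise unique c\`adl\`ag solutions $Y(\cdot,y)$ which form a Markov family in $\H$ and satisfy
\begin{equation}\label{energy}
\mathbb E\int_0^tE(Y(s,y))\d s\le\frac12\|y\|^2+qt .
\end{equation}
Inequality \eqref{energy} follows from the energy equality. For $d\in\{2,3\}$ and $r>3$, or $r=3$ and $2\beta\mu\ge1$, see \cite{Mo0} for well-posedness with Wiener noise, \cite[Theorem 3.6]{Mo} for jump noise, and \cite[Section 3]{GM} for both together. We use well-posedness only to identify the closure of $\cN_0$ with the generator of $\mathtt P_t\varphi(y)=\mathbb E\varphi(Y(t,y))$.

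\begin{proposition}\label{propinv}
Suppose that \eqref{abstract} is well posed, and let $\eta$ be an invariant probability measure of $\mathtt P_t$. Then $\eta$ is stationary. If $1\le p<\infty$ and $\cN_0(\sE)\subset L^p(\eta)$, then the generator $\cN_p$ of $\mathtt P_t$ in $L^p(\eta)$ extends $\cN_0$.
\end{proposition}

\begin{proof}
Invariance and \eqref{energy} give
\[
\int\min\{E,N\}\d\eta\le\int\min\Big\{N,\ q+\frac{\|y\|^2}{2t}\Big\}\,\eta(\mathrm{d}y).
\]
Letting $t\to\infty$ and then $N\to\infty$, we get $\int E\d\eta\le q$. For $\varphi\in\sE$, the finite-dimensional It\^o formula gives $\mathtt P_t\varphi-\varphi=\int_0^t\mathtt P_s\cN_0\varphi\d s$. Integration against $\eta$ proves stationarity. The same identity and the strong continuity of $\mathtt P_t$ in $L^p(\eta)$ prove the last assertion.
\end{proof}

\subsection{Admissible test functions}
From now on $\eta$ is a stationary measure.

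\begin{lemma}\label{lemcyl}
If $\varphi\in C^2(\H_n)$ has bounded Hessian, then $\int\cN_0\varphi\d\eta=0$. If $\varphi\in C_b^2(\H_n)$ and $E^\gamma\in L^p(\eta)$, then $(\varphi,\cN_0\varphi)$ belongs to the closure of the graph of $(\cN_0,\sE)$ in $L^p(\eta)\times L^p(\eta)$.
\end{lemma}

\begin{proof}
Let $\varphi\in C_b^2(\H_n)$. Multiply it by a smooth cutoff at scale $R$, periodize, and take Fej\'er means. This produces $\varphi_j\in\sE$, depending only on $P_nu$, that converge to $\varphi$ pointwise and boundedly together with two derivatives. By \eqref{growth}, $|\cN_0\varphi_j|\le C_\varphi(1+E)^\gamma$. Dominated convergence proves both claims for such $\varphi$.

If only the Hessian is bounded, then the cut off functions have uniformly bounded Hessians and gradients of size $O(1+\|P_nu\|)$. Since $(1+E(u))^\gamma(1+\|u\|)\le C(1+E(u))$, dominated convergence applies again.
\end{proof}

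\begin{lemma}\label{lemtest}
Let $\Psi\in C^1(\H)$ have a Lipschitz gradient and satisfy $E(D\Psi(u))\le C_\Psi(1+E(u))$ for $u\in\X$. Let $\Gamma:\X\to[0,\infty)$ be bounded and continuous. Suppose that, for all $u,h\in\X$,
\[
\cR\Psi(u;th)\le\tfrac12t^2\Gamma(u)\|h\|^2+o(t^2)\quad\text{as }t\to0 .
\]
Then
\[
\int\langle\cF,D\Psi\rangle\d\eta\le\frac{\Tr Q}2\int\Gamma\d\eta+\iint\cR\Psi(u;G(z))\,\lambda(\mathrm{d}z)\,\eta(\mathrm{d}u).
\]
\end{lemma}

\begin{proof}
By Rademacher's theorem, $\psi=\Psi|_{\H_n}$ is twice differentiable almost everywhere, and $D^2\psi\le\Gamma I$ there. For a mollifier $j_\varepsilon$ on $\H_n$ we thus have $D^2(\psi*j_\varepsilon)\le(\Gamma*j_\varepsilon)I$. Apply Lemma \ref{lemcyl} to $\psi*j_\varepsilon$ and let $\varepsilon\to0$. This gives
\[
\int\langle\cF(u),P_nD\Psi(P_nu)\rangle\d\eta\le\frac{\Tr Q}2\int\Gamma(P_nu)\d\eta+\iint\cR\Psi(P_nu;P_nG)\d\lambda\d\eta .
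\]
The right-hand side converges as $n\to\infty$, because $|\cR\Psi(u;h)|\le C_\Psi\|h\|^2$. For $u\in\X$, the vectors $P_nD\Psi(P_nu)$ converge to $D\Psi(u)$ in $\H$ and have energy at most $C_\Psi'(1+E(u))$. They therefore converge weakly in $\X$. By \eqref{young}, dominated convergence applies to the left-hand side.
\end{proof}

\section{Estimates for invariant measures}\label{sec4}

We first estimate $\omega_\delta$ on a single energy shell. Fix $\nu>0$ with $q\nu e^\nu\le c_0$, and put $\Lambda_0=4\ell_0$ and $c_1=2^{-r-3}$.

\begin{proposition}\label{propshell}
Assume $\int_Z\|G\|_\X^2\d\lambda<\infty$, and let
\[
\varepsilon(\Lambda)=\int_Z\min\{\|G\|_\X^2,\ \Lambda^{-\gamma}\|G\|_\X\}\d\lambda,
\]
which tends to $0$ as $\Lambda\to\infty$. Then, for all $\Lambda\ge\Lambda_0$, $a\ge1/\nu$ and $0<\delta\le1$,
\begin{equation}\label{shell}
\begin{aligned}
\int_{\{\Lambda/2<E\le\Lambda\}}(\omega_\delta-2a)_+^2\d\eta&\le C\big[\Lambda e^{-\nu a/2}+\delta^2\varepsilon(\Lambda)\Lambda^{2\gamma}\big]\,\eta(E>c_1\Lambda)\\
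&\quad+C\delta^2\Lambda\,\lambda\big(E(G)>c_1\Lambda\big).
\end{aligned}
\end{equation}
\end{proposition}

\begin{proof}
We may assume $a\le\Lambda$, since otherwise the left-hand side vanishes.

\smallskip\noindent\textbf{Step 1:} \emph{The test function.}
Fix a concave nondecreasing $\chi\in C^2([0,\infty))$ with $\chi(t)=t$ on $[0,1]$ that is constant on $[2,\infty)$. Then $0\le\chi\le2$. Put $\zeta(s)=\nu e^{\nu(s-a)}$ and
\[
\Phi_\ell=\int_0^a\zeta(s)U_{\ell+s}\d s,\qquad\Psi=\delta^2\int_{\Lambda/4}^\Lambda\chi(\Phi_\ell/\delta^2)\d\ell,\qquad\chi_\ell=\chi'(\Phi_\ell/\delta^2)\in[0,1].
\]
Since $\int_0^a\zeta\le1$, the map $D\Phi_\ell$ is $1$-Lipschitz and $\|D\Phi_\ell\|^2\le2\Phi_\ell$. Thus $\|D\Phi_\ell\|\le2\delta$ wherever $\chi_\ell\ne0$. Consequently
\[
D\Psi(u)=\int_{\Lambda/4}^\Lambda\chi_\ell(u)\int_0^a\zeta(s)(u-\Pi_{\ell+s}u)\d s\d\ell
\]
is Lipschitz on $\H$. For $u\in\X$ we have $E(\Pi_{\ell+s}u)\le E(u)$, and so $E(u-\Pi_{\ell+s}u)\le2^{r+1}E(u)$. Hence this is also a Bochner integral in $\X$, and $E(D\Psi(u))\le C_\Lambda E(u)$. By Lemma \ref{lemlevel},
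\begin{equation}\label{drift}
\langle\cF(u),D\Psi(u)\rangle\ge c_0\int_{\Lambda/4}^\Lambda\chi_\ell(u)\int_0^a\zeta(s)(E(u)-\ell-s)_+\d s\d\ell .
\end{equation}

\smallskip\noindent\textbf{Step 2:} \emph{Small increments.}
By \eqref{Ebasic} and \eqref{growth}, there is $C_1\ge1$ such that, with $L=C_1\Lambda^\gamma$,
\begin{equation}\label{shift}
E(v+h)\le E(v)+L\|h\|_\X\qquad\text{if }E(v)\le2\Lambda\text{ and }\|h\|_\X\le1 .
\end{equation}
Let $u\in\X$, $\|h\|_\X\le1/L$ and $0<\ell'\le2\Lambda$. If $E(u)\le\ell'-1$, then both $u$ and $u+h$ lie in $K_{\ell'}$. Therefore
\[
\cR U_{\ell'}(u;h)\le\tfrac12\|h\|^2\one_{\{E(u)>\ell'-1\}} .
\]
The concavity of $\chi$ gives $\cR\Psi(u;h)\le\int_{\Lambda/4}^\Lambda\chi_\ell(u)\cR\Phi_\ell(u;h)\d\ell$. Hence, for $\|h\|_\X\le1/L$,
\begin{equation}\label{small}
\cR\Psi(u;h)\le\tfrac12\Gamma(u)\|h\|^2,\qquad\Gamma(u):=\int_{\Lambda/4}^\Lambda\chi_\ell(u)\int_0^a\zeta(s)\one_{\{s<E(u)-\ell+1\}}\d s\d\ell .
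\end{equation}
The function $\Gamma$ is bounded and continuous on $\X$, so Lemma \ref{lemtest} applies to $\Psi$.

\smallskip\noindent\textbf{Step 3:} \emph{Arbitrary increments.}
Let $\|h\|_\X\le1$ and $b=L\|h\|_\X$. By \eqref{shift}, $K_{\ell'}+h\subset K_{\ell'+b}$ for $\ell'\le2\Lambda$. Hence $\Phi_{\ell+b}(u+h)\le\Phi_\ell(u)$ for $\ell\le\Lambda$, and
\[
\Psi(u+h)\le2\delta^2b+\delta^2\int_{\Lambda/4}^{\Lambda}\chi\big(\Phi_{\ell+b}(u+h)/\delta^2\big)\d\ell\le2\delta^2b+\Psi(u).
\]
So $\Psi$ is Lipschitz on $\X$ with constant $2\delta^2L$.

Furthermore, $0\le\Psi\le2\delta^2\Lambda$, and both $\Psi$ and $D\Psi$ vanish on $K_{\Lambda/4}$. By \eqref{Ebasic}, $K_{c_1\Lambda}+K_{c_1\Lambda}\subset K_{\Lambda/4}$. Distinguishing the cases $E(u)>c_1\Lambda$ and $E(u)\le c_1\Lambda$, we obtain for all $u,h\in\X$
\begin{equation}\label{large}
\cR\Psi(u;h)\le4\delta^2L\|h\|_\X\one_{\{E(u)>c_1\Lambda\}}+2\delta^2\Lambda\one_{\{E(h)>c_1\Lambda\}} .
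\end{equation}

In Lemma \ref{lemtest} we use \eqref{drift}, together with \eqref{small} for the jumps with $\|G\|_\X\le1/L$ and \eqref{large} for the other jumps. Since $\int_{\{\|G\|_\X>1/L\}}\|G\|_\X\d\lambda\le L\varepsilon(\Lambda)$, the result is
\begin{equation}\label{balance}
\int\!\!\int_{\Lambda/4}^\Lambda\chi_\ell\,k(E-\ell)\d\ell\d\eta\le4\delta^2L^2\varepsilon(\Lambda)\,\eta(E>c_1\Lambda)+2\delta^2\Lambda\,\lambda(E(G)>c_1\Lambda),
\end{equation}
where
\[
k(t)=\int_0^a\zeta(s)\big[c_0(t-s)_+-q\one_{\{s<t+1\}}\big]\d s .
\]

\smallskip\noindent\textbf{Step 4:} \emph{A lower bound for $k$.}
Let $\tilde k$ be the same integral taken over $(-\infty,a)$. By the choice of $\nu$,
\begin{align*}
\tilde k(t)&\ge e^{\nu(t-a)}(c_0/\nu-qe^\nu)\ge0&&\text{for }t\le a,\\
\tilde k(t)&=c_0(t-a+1/\nu)-q\ge c_0(t-a)&&\text{for }t\ge a.
\end{align*}
Also
\[
\tilde k(t)-k(t)\le c_0e^{-\nu a}(t_++1/\nu)\le c_0e^{-\nu a}\big((t-a)_++a+1/\nu\big).
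\]
Since $e^{-\nu a}\le1/2$, and $k(t)=0$ for $t\le-1$, we conclude that
\begin{equation}\label{klower}
k(t)\ge\frac{c_0}2(t-a)_+-Ce^{-\nu a/2}\one_{\{t>-1\}} .
\end{equation}

Insert \eqref{klower} into \eqref{balance}. As $\Lambda/4-1\ge c_1\Lambda$, the negative term contributes at most $C\Lambda e^{-\nu a/2}\eta(E>c_1\Lambda)$ in absolute value. For the positive term, let $\Lambda/2<E(u)\le\Lambda$. The interval $[E(u)-\omega_\delta(u)/2,E(u)]$ is contained in $[\Lambda/4,\Lambda]$. For $\ell$ in this interval, \eqref{omegadist} gives $\Phi_\ell(u)\le\delta^2/2$, so $\chi_\ell(u)=1$. Thus
\[
\int_{\Lambda/4}^\Lambda\chi_\ell(u)(E(u)-\ell-a)_+\d\ell\ge\frac18(\omega_\delta(u)-2a)_+^2,
\]
and \eqref{shell} follows.
\end{proof}

Summing over the shells gives the three facts that the main proof needs.

\begin{proposition}\label{propmom}
Let $1<p\le2$ and assume Hypothesis \ref{hyp}. Then the following hold.
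\begin{enumerate}
\item[(i)] $E^\gamma\in L^p(\eta)$.
\item[(ii)] There is $C_2>0$ such that $\big\|(\omega_\delta-C_2\log\frac1\delta)_+\big\|_{L^p(\eta)}\le C\delta$ for $0<\delta\le1/e$.
\item[(iii)] There is $\mathfrak g\in L^p(\eta)$ such that, for every $N\geq1$ and all $u,w\in\X$,
\[
|\langle\cF(u),w\rangle|\le C_N\,\mathfrak g(u)\qquad\text{if }\|w\|\le1\text{ and }E(w)\le N(1+E(u)).
\]
\end{enumerate}
For $p=1$, assertions \textup{(i)} and \textup{(iii)} hold without Hypothesis \ref{hyp}.
\end{proposition}

\begin{proof}
For $p=1$, use $E\in L^1(\eta)$ and \eqref{young}, with $\mathfrak g=1+E$. Now let $p>1$. For $i\ge1$ put
\begin{gather*}
\Lambda_i=2^i\Lambda_0,\qquad S_i=\{\Lambda_i/2<E\le\Lambda_i\},\\
\tau_i=\eta(E>c_1\Lambda_i),\qquad J_i=\Lambda_i^{1-(2-p)\gamma}\lambda(E(G)>c_1\Lambda_i).
\end{gather*}
We have $1-(2-p)\gamma=s_p/(r+1)\in(0,1]$. By Hypothesis \ref{hyp}, the set $\{E(G)>c_1\Lambda_0\}$ has finite $\lambda$-measure, and
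\[
\sum_iJ_i\le C\int_{\{E(G)>c_1\Lambda_0\}}E(G)^{s_p/(r+1)}\d\lambda<\infty .
\]

(i) Use \eqref{shell} with $\delta=1$ and $a=1/\nu$. By \eqref{omegaone}, the left-hand side is at least $c\Lambda_i^{2\gamma}\eta(S_i)$ for large $i$. Since $2\gamma>1$ and $\eta(S_i)\le\tau_i$, there is a sequence $\varepsilon_i\to0$ such that
\begin{equation}\label{rec}
\eta(S_i)\le\varepsilon_i\tau_i+C\Lambda_i^{-p\gamma}J_i\qquad(i\ge1).
\end{equation}
For $N\ge1$ let $b_i=\min\{\Lambda_i^{p\gamma},N\Lambda_i\}$ and $\Sigma_N=\sum_ib_i\tau_i$. This sum is finite because $E\in L^1(\eta)$. We have $2^{3/4}\le b_{i+1}/b_i\le4$, and $\tau_i\le\sum_{j\ge i-r-3}\eta(S_j)$ for $i>r+3$. Exchanging the order of summation and using \eqref{rec}, we get
\[
\Sigma_N\le C+C\sum_ib_i\eta(S_i)\le C+C\sum_i\varepsilon_ib_i\tau_i\le C+\tfrac12\Sigma_N ,
\]
with constants independent of $N$. Letting $N\to\infty$ gives
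\begin{equation}\label{tail}
\sum_i\Lambda_i^{p\gamma}\tau_i<\infty,
\end{equation}
which proves (i).

Next let $\delta_i\in(0,1]$ and $a\ge1/\nu$ satisfy
\begin{equation}\label{choice}
\Lambda_ie^{-\nu a/2}\le\delta_i^2\Lambda_i^{2\gamma}\qquad(i\geq1).
\end{equation}
We have $t^p\le\Lambda_i^{p\gamma}+\Lambda_i^{-(2-p)\gamma}t^2$ for $t\ge0$. So \eqref{shell} and \eqref{tail} imply
\begin{equation}\label{sum}
\sum_i\int_{S_i}\Big(\frac{(\omega_{\delta_i}-2a)_+}{\delta_i}\Big)^p\d\eta\le C\sum_i\big(\Lambda_i^{p\gamma}\tau_i+J_i\big)\le C,
\end{equation}
with $C$ independent of $(\delta_i)$ and $a$.

(ii) Take $\delta_i=\delta$ and $a=\frac4\nu\log\frac1\delta$. Then \eqref{choice} holds. On $K_{\Lambda_0}$ we have $\omega_\delta\le\Lambda_0$. Hence \eqref{sum} gives (ii) with $C_2=\Lambda_0+8/\nu$.

(iii) Take $\delta_i=\Lambda_i^{\gamma-1}$ and $a=1/\nu$. Then \eqref{choice} holds because $4\gamma-2\ge1$. Define $\mathfrak m=\omega_{\delta_i}/\delta_i$ on $S_i$, and $\mathfrak m=0$ on $K_{\Lambda_0}$. Since $1/\delta_i\le\Lambda_i^\gamma$, \eqref{sum} and (i) show that $\mathfrak m\in L^p(\eta)$.

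Let $u\in S_i$ and let $w$ be as in (iii). Then $\td(u,u-w)\le C_N\Lambda_i$ and $\omega_{\delta_i}(u)+\delta_i^2\le\delta_i(1+\mathfrak m(u))$. Lemma \ref{lemomega} gives
\[
|\langle\cF(u),w\rangle|\le C(1+\mathfrak m(u))+C_N\big((1+\mathfrak m(u))\,\delta_i\Lambda_i\big)^{1/2}\le C_N\big(1+\mathfrak m(u)+\Lambda_i^\gamma\big).
\]
On $K_{\Lambda_0}$ we use \eqref{young}. Thus (iii) holds with $\mathfrak g=1+\mathfrak m+E^\gamma$.
\end{proof}

\section{Essential $m$-dissipativity of the Kolmogorov operator: Main result}\label{sec5}

An operator $\cN$ in a Banach space is \emph{dissipative} if $\kappa\|\varphi\|\le\|\kappa\varphi-\cN\varphi\|$ for all $\kappa>0$ and all $\varphi$ in its domain. We use the Lumer--Phillips theorem \cite[Theorem II.3.15]{EN}: if $\cN$ is densely defined and dissipative, and $\kappa-\cN$ has dense range for one $\kappa>0$, then the closure $\overline\cN$ generates a strongly continuous contraction semigroup. In this case $\cN$ is called \emph{essentially $m$-dissipative}, and $\overline\cN$ has no proper dissipative extension.

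\subsection{An approximated problem}
Fix $\kappa=\varrho+1$, with $\varrho$ from Lemma \ref{lemmono}. Fix $f\in\sE$ with $|f|\le1$ and $\|Df\|\le1$. Let $n$ be so large that $f=f\circ P_n$, and put
\[
e_n(x)=\frac1n(1+\|x\|^{r+1}).
\]

\begin{lemma}\label{lemgal}
There is $\varphi\in C_b^2(\H_n)$ such that $|\varphi|\le1$, $\|D\varphi\|\le1$ and
\begin{equation}\label{approx}
|\kappa\varphi(x)-\cN_0\varphi(x)-f(x)|\le e_n(x)\qquad(x\in\H_n).
\end{equation}
\end{lemma}

\begin{proof}
The map $P_n\cF+\varrho I$ is continuous and monotone on $\H_n$, and is $O(1+\|x\|^r)$. Its Yosida approximations are monotone and globally Lipschitz, are bounded by it in norm, and converge to it locally uniformly. Mollify a sufficiently close one and subtract $\varrho I$. We obtain a smooth field $b$, with bounded derivatives of every order $\ge1$, such that $b+\varrho I$ is monotone and $\|b-P_n\cF\|\le e_n/2$ on $\H_n$.

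Let $y(t,x)$ solve
\[
\mathrm{d}y+b(y)\d t=P_n\sqrt Q\d W+\int_ZP_nG\,\widetilde\pi(\mathrm{d}t,\mathrm{d}z),\qquad y(0)=x.
\]
Since the noise is additive, the $x$-derivatives of $y$ solve ordinary differential equations. They have deterministic bounds on bounded time intervals, and $\|D_xy(t,x)\|\le e^{\varrho t}$. Thus $f_t(x)=\mathbb Ef(y(t,x))$ belongs to $C_b^3(\H_n)$, locally uniformly in $t$, and $\|Df_t\|\le e^{\varrho t}$. By It\^o's formula and the Markov property, $\partial_tf_t=\cL f_t-(b,Df_t)$.

The function $\varphi=\int_0^{t_0}e^{-\kappa t}f_t\d t$ has the stated bounds and satisfies
\[
\kappa\varphi-\cL\varphi+(b,D\varphi)=f-e^{-\kappa t_0}f_{t_0}.
\]
Choose $t_0$ with $e^{-\kappa t_0}\le1/(2n)$.
\end{proof}

We have no bound for $D\varphi$ in $\X$, or for $D^2\varphi$, that is uniform in $n$. The following regularization supplies both, at the price of an error that is small from one side.

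\begin{proposition}\label{propenv}
Let $\varphi$ be as in Lemma \ref{lemgal} and let $0<\delta\le1$. There is $\psi\in C_b^2(\H_n)$ such that, on $\H_n$,
\begin{equation}\label{psibounds}
|\psi-\varphi|\le\delta,\qquad\|D\psi\|\le1,\qquad\|D^2\psi\|\le C/\delta,\qquad E(\delta D\psi)\le C(1+E),
\end{equation}
and such that, for $x\in\H_n$ with $\|x\|\le n$,
\begin{equation}\label{twosided}
-C\delta-Ce_n(x)\le\kappa\psi(x)-\cN_0\psi(x)-f(x)\le\frac C\delta\big(1+\omega_\delta(x)+e_n(x)\big).
\end{equation}
The constant $C$ is independent of $n$ and $\delta$.
\end{proposition}

\begin{proof}
\textbf{Step 1:} \emph{The envelope.}
Let $\sigma=\theta/(4C_*)\in(0,1)$. For $x\in\H_n$ define
\begin{equation}\label{env}
\psi_0(x)=\inf\Big\{\sum_it_i\varphi(x+w_i)+\frac1{2\delta}\sum_it_i\|w_i\|^2+\frac\sigma{2\delta}\Big\|\sum_it_iw_i\Big\|^2\Big\}.
\end{equation}
The infimum is over finite families $w_i\in\H_n$, $t_i>0$ with $\sum_it_i=1$. Since $\varphi$ is $1$-Lipschitz, so is $\psi_0$, and $\varphi-\delta/2\le\psi_0\le\varphi$.

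Let $g_0$ be the convex envelope of $\varphi+\|\cdot\|^2/(2\delta)$ on $\H_n$, and let $g=g_0+\sigma\|\cdot\|^2/(2\delta)$. Expanding the squares in \eqref{env} in the variables $x+w_i$ gives
\[
\psi_0(x)=\frac{1+\sigma}{2\delta}\|x\|^2-g^*\Big(\frac{1+\sigma}\delta x\Big),
\]
where $g^*$ is the Legendre transform of $g$. The function $g$ is strongly convex with modulus $\sigma/\delta$. So the supremum defining $g^*$ is attained, and $g^*$ has a $(\delta/\sigma)$-Lipschitz gradient. Hence $\psi_0\in C^1(\H_n)$ and $D\psi_0$ is $(C/\delta)$-Lipschitz.

The function $\varphi+\|\cdot\|^2/(2\delta)$ is continuous and superlinear. By Carath\'eodory's theorem and compactness, each value of $g_0$ is attained by a finite convex combination. Thus the infimum in \eqref{env} is a minimum.

\smallskip\noindent\textbf{Step 2:} \emph{Optimality conditions.}
Let $x$ be a point where $\psi_0$ is twice differentiable; almost every point is such. Take a minimizing family, and put
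\[
v_i=x+w_i,\qquad\bar w=\sum_it_iw_i,\qquad\bar\fd=\sum_it_i\fd(x,v_i).
\]
Varying $w_i$ gives
\begin{equation}\label{foc}
\delta D\varphi(v_i)=-(w_i+\sigma\bar w).
\end{equation}
Using the same family at the point $x+h$ gives
\[
\psi_0(x+h)-\psi_0(x)\le\sum_it_i\big(\varphi(v_i+h)-\varphi(v_i)\big)\qquad(h\in\H_n),
\]
with equality at $h=0$. The gradients of the two sides therefore agree at $h=0$, and their Hessians at $h=0$ and their remainders are ordered. Thus
\begin{equation}\label{touch}
D\psi_0(x)=\sum_it_iD\varphi(v_i)=-\frac{1+\sigma}\delta\bar w,\qquad\cL\psi_0(x)\le\sum_it_i\cL\varphi(v_i).
\end{equation}
In particular $\|\bar w\|\le\delta$, and then $\|w_i\|\le2\delta$ by \eqref{foc}. Note also that $\psi_0(x)\ge\sum_it_i\varphi(v_i)$.

\smallskip\noindent\textbf{Step 3:} \emph{The lower bound.}
Let $T_0=\kappa\psi_0(x)-\cN_0\psi_0(x)-f(x)$. By Step 2,
\[
T_0\ge\sum_it_i\big[\kappa\varphi(v_i)-\cN_0\varphi(v_i)-f(x)\big]+\frac1\delta\sum_it_i\langle\cF(v_i)-\cF(x),w_i+\sigma\bar w\rangle .
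\]
By \eqref{approx}, the first sum is at least $-2\delta-Ce_n(x)$. By \eqref{mono} and \eqref{three},
\begin{align*}
\sum_it_i\langle\cF(v_i)-\cF(x),w_i\rangle&\ge\theta\bar\fd-4\varrho\delta^2,\\
\sigma\sum_{i,j}t_it_j|\langle\cF(v_i)-\cF(x),w_j\rangle|&\le2\sigma C_*(\bar\fd+4\delta^2)=\frac\theta2(\bar\fd+4\delta^2).
\end{align*}
Therefore
\begin{equation}\label{lower}
T_0\ge\frac{\theta}{2\delta}\bar\fd-C\delta-Ce_n(x).
\end{equation}

\smallskip\noindent\textbf{Step 4:} \emph{The upper bound.}
We have $\kappa|\psi_0|+|\cL\psi_0|+|f|\le C/\delta$ at $x$. By \eqref{touch}, Lemma \ref{lemomega}, the bound $\|w_i\|\le2\delta$ and Young's inequality,
\begin{equation}\label{upper}
\delta T_0\le C+2\sum_it_i|\langle\cF(x),w_i\rangle|\le C(1+\omega_\delta(x))+\frac\theta4\bar\fd .
\end{equation}
Comparing \eqref{lower} with \eqref{upper} gives $\bar\fd\le C(1+\omega_\delta(x)+e_n(x))$. Hence $\psi_0$ satisfies both inequalities in \eqref{twosided} almost everywhere on $\H_n$. Moreover, by convexity of $E$,
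\[
E(\delta D\psi_0(x))=E((1+\sigma)\bar w)\le C\sum_it_iE(w_i)\le C\bar\fd\le C(1+E(x)).
\]
By continuity, $E(\delta D\psi_0)\le C(1+E)$ everywhere on $\H_n$.

\smallskip\noindent\textbf{Step 5:} \emph{Mollification.}
Put $\psi=\psi_0*j_\varepsilon$. As $\varepsilon\to0$, we have $\psi\to\psi_0$ and $D\psi\to D\psi_0$ uniformly. Since all norms on $\H_n$ are equivalent, \eqref{psibounds} holds for small $\varepsilon$. Steps 3 and 4 bound $\cL\psi_0$ almost everywhere from above and below by continuous functions, and $\cL\psi=(\cL\psi_0)*j_\varepsilon$. So $\psi$ satisfies \eqref{twosided} on the compact set $\{x\in\H_n:\|x\|\le n\}$, up to an error that tends to $0$ with $\varepsilon$. Choose $\varepsilon$ so that this error is at most $\delta$, and increase $C$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Assume \eqref{range} and \eqref{noise}, and let $\eta$ be a stationary measure. Let $1\le p\le2$, and if $p>1$ assume Hypothesis \ref{hyp}. Then $\cN_0(\sE)\subset L^p(\eta)$, and $(\cN_0,\sE)$ is essentially $m$-dissipative in $L^p(\eta)$.

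If, in addition, \eqref{abstract} is well posed, then this applies to every invariant probability measure $\eta$ of $\mathtt P_t$, and $\overline{\cN_0}=\cN_p$.
\end{theorem}

\begin{proof}
\textbf{Step 1:} \emph{$\cN_0$ is dissipative.}
By \eqref{growth} and Proposition \ref{propmom}(i), $\cN_0(\sE)\subset L^p(\eta)$. For $\varphi\in\sE$ and convex $g\in C^2(\R)$ we have $\cN_0(g(\varphi))\ge g'(\varphi)\cN_0\varphi$. Lemma \ref{lemcyl} then gives $\int g'(\varphi)\cN_0\varphi\d\eta\le0$. Taking $g(t)=(t^2+\varepsilon)^{p/2}$ and letting $\varepsilon\to0$, we obtain
\[
\int|\varphi|^{p-1}\operatorname{sgn}(\varphi)\,\cN_0\varphi\d\eta\le0 .
\]
This implies dissipativity. A densely defined dissipative linear relation is single-valued, so $\cN_0$ is well defined on $\eta$-equivalence classes.

It remains to show that the closure $\mathscr R$ of $(\kappa-\cN_0)\sE$ in $L^p(\eta)$ contains every $f\in\sE$ with $|f|\le1$ and $\|Df\|\le1$.

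\smallskip\noindent\textbf{Step 2:} \emph{The limit $n\to\infty$.}
Fix $0<\delta\le1/e$. Let $\varphi_n$ be given by Lemma \ref{lemgal}. Apply Proposition \ref{propenv} to the two pairs $(\pm f,\pm\varphi_n)$, and call the resulting functions $\psi_n^\pm$. On $\X$ define
\[
T_n^\pm=\kappa\psi_n^\pm-\cN_0\psi_n^\pm\mp f .
\]
By Lemma \ref{lemcyl} and \eqref{psibounds},
\begin{equation}\label{mean}
\pm f+T_n^\pm\in\mathscr R,\qquad\int(T_n^++T_n^-)\d\eta=\kappa\int(\psi_n^++\psi_n^-)\d\eta\le2\kappa\delta .
\end{equation}

For $u\in\X$, the vectors $w_n^\pm=\delta D\psi_n^\pm(P_nu)$ satisfy $\|w_n^\pm\|\le1$ and $E(w_n^\pm)\le C(1+E(u))$. Proposition \ref{propmom}(iii) gives $|T_n^\pm|\le C(1+\mathfrak g)/\delta$. The sequences $T_n^\pm$ are thus dominated by a function in $L^p(\eta)$. Along a subsequence they converge weakly in $L^p(\eta)$, also when $p=1$, to limits $T^\pm$.

For fixed $u\in\X$,
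\[
T_n^\pm(u)-T_n^\pm(P_nu)=\delta^{-1}\langle\cF(u)-\cF(P_nu),w_n^\pm\rangle\longrightarrow0,
\]
because $\cF(P_nu)\to\cF(u)$ in $\X'$ and $w_n^\pm$ is bounded in $\X$. Also $e_n(P_nu)\to0$ and $\omega_\delta(P_nu)\to\omega_\delta(u)$. By Mazur's lemma, $T^\pm$ lies between $\liminf_nT_n^\pm$ and $\limsup_nT_n^\pm$ almost everywhere. So \eqref{twosided} yields
\begin{equation}\label{Tpm}
-C\delta\le T^\pm\le C\delta^{-1}(1+\omega_\delta)\qquad\eta\text{-a.e.}
\end{equation}
The relations \eqref{mean} pass to the weak limit. With the lower bound for $T^-$ they give $\int T^+\d\eta\le C\delta$. With \eqref{Tpm} for $T^+$, we conclude that $T_\delta:=T^+$ satisfies
\begin{equation}\label{Tdelta}
f+T_\delta\in\mathscr R,\qquad\|T_\delta\|_{L^1(\eta)}\le C\delta,\qquad|T_\delta|\le C\delta^{-1}(1+\omega_\delta).
\end{equation}
If $p=1$, letting $\delta\to0$ gives $f\in\mathscr R$.

\smallskip\noindent\textbf{Step 3:} \emph{The case $1<p\le2$.}
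Let $p'=p/(p-1)\in[2,\infty)$, and let $\xi\in L^{p'}(\eta)$ annihilate $\mathscr R$. By \eqref{Tdelta} and Proposition \ref{propmom}(ii),
\[
|T_\delta|\le C\delta^{-1}\log(1/\delta)+g_\delta,\qquad\text{where } g_\delta\geq0\text{ and }\|g_\delta\|_{L^p(\eta)}\le C .
\]
Put $h(t)=\int(|\xi|-t)_+\d\eta$. Since $|\xi|\le t+(|\xi|-t)_+$, we have for every $t>0$
\begin{equation}\label{dual}
\Big|\int f\xi\d\eta\Big|=\Big|\int T_\delta\,\xi\d\eta\Big|\le Ct\delta+\frac C\delta\log\Big(\frac1\delta\Big)h(t)+C\|(|\xi|-t)_+\|_{L^{p'}(\eta)} .
\end{equation}
Now $\int_0^\infty h(t)\d t=\frac12\|\xi\|_{L^2(\eta)}^2<\infty$, whereas $1/(t\log t)$ is not integrable at infinity. Hence there are $t_j\to\infty$ with $t_j\log(t_j)h(t_j)\to0$.

Given $\varepsilon>0$, use \eqref{dual} with $t=t_j$ and $\delta=\varepsilon/t_j$, and let $j\to\infty$. The last two terms tend to zero, so $|\int f\xi\d\eta|\le C\varepsilon$. Thus $\int f\xi\d\eta=0$, and $f\in\mathscr R$ by the Hahn--Banach theorem.

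\smallskip
Since $\sE$ is dense, $\mathscr R=L^p(\eta)$, and the Lumer--Phillips theorem applies. In the well-posed case, Proposition \ref{propinv} shows that $\cN_p$ is a dissipative extension of $\overline{\cN_0}$. The two operators therefore coincide.
\end{proof}

\begin{remark}
For $h\in\X$, dominated convergence and \eqref{growth} show that $\cos(P_nh,\cdot)\to\cos(h,\cdot)$ in the graph norm of $\cN_0$ in $L^p(\eta)$, and likewise for the sine. So Theorem \ref{main} also holds for the larger space of exponential functions with $h\in D(\cA)$ used in \cite{GM}, since $D(\cA)\subset\X$ for $d\le3$.
\end{remark}

\subsection{Sharpness of the moment condition}

\begin{theorem}\label{sharp}
Assume \eqref{range} and \eqref{noise}, and suppose that $G$ takes values in a finite-dimensional subspace of $\X$. Let $\eta$ be a stationary measure and let $1<p\le2$. The following are equivalent.
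\begin{enumerate}
\item[(i)] $(\cN_0,\sE)$ is an essentially $m$-dissipative operator in $L^p(\eta)$.
\item[(ii)] $\cN_0(\sE)\subset L^p(\eta)$.
\item[(iii)] $\int_{\{\|G\|>1\}}\|G\|^{r(p-1)+1}\d\lambda<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
All norms on the subspace are equivalent, so (iii) implies (i) by Theorem \ref{main}. Assertion (i) includes (ii). Assume (ii), and write $s=s_p$. By \eqref{noise}, we may suppose $s>2$.

Fix $n$ such that $P_n$ is injective on the subspace. In this proof the constants may depend on this $n$, and $\|G\|\le C\|P_nG\|$. For $h\in\H_n$, the function
\[
\sin(h,\cdot)\,\cN_0\cos(h,\cdot)-\cos(h,\cdot)\,\cN_0\sin(h,\cdot)
\]
differs from $\langle\cF,h\rangle$ by a bounded function. Hence $\|P_n\cF\|\in L^p(\eta)$.

For $N\ge1$ define $g$ by $g(0)=0$ and $g'(t)=\big(\frac{Nt}{N+t}\big)^{s/2-1}$. Put
\[
[u]=(1+\|u\|^2)^{1/2},\qquad\Theta(u)=g([u]^2),\qquad\phi(u)=g'([u]^2),\qquad m_N=\int_Z\phi(G)\|G\|^2\d\lambda .
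\]
For each $N$ the function $\phi$ is bounded, so $m_N<\infty$. Uniformly in $N$, we have $g'(2t)\le Cg'(t)$ and $0\le tg''(t)\le Cg'(t)$. Therefore
\[
\phi(u)\le[u]^{s-2},\qquad\Theta(u)\asymp\phi(u)[u]^2,\qquad D\Theta(u)=2\phi(u)u,\qquad0\le D^2\Theta(u)\le C\phi(u)I,
\]
and $0\le\cR\Theta(u;h)\le C(\phi(u)+\phi(h))\|h\|^2$.

Lemma \ref{lemtest}, applied to $\Theta$ with $\Gamma=C\phi$, and \eqref{growth} give $\int\phi(u)\|u\|^{r+1}\d\eta\le C\int\phi\d\eta+Cm_N$. On balls, $\phi$ is bounded uniformly in $N$. Absorbing the part of $\int\phi\d\eta$ outside a large ball, we get
\[
\int\phi(u)[u]^{r+1}\d\eta\le C(1+m_N).
\]
Since $(s-1)(p'-1)=r$, we have $(\phi(u)[u])^{p'}\le\phi(u)[u]^{r+1}$. Lemma \ref{lemcyl} and H\"older's inequality now yield
\begin{equation}\label{flux}
\int\cL(\Theta\circ P_n)\d\eta=\int\langle\cF(u),D\Theta(P_nu)\rangle\d\eta\le2\int\|P_n\cF(u)\|\,\phi(u)[u]\d\eta\le C(1+m_N)^{1/p'} .
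\end{equation}

Choose $R\ge1$ with $\eta(\|u\|\le R)\ge1/2$. For $\|u\|\le R$ we claim that
\[
\cR\Theta(P_nu;P_nG)\ge c\,\phi(G)\|G\|^2-C\|G\|^2 .
\]
If $\|P_nG\|\ge2R$, this holds because $\|P_n(u+G)\|\ge c\|G\|$, while $\Theta$ and $D\Theta$ are bounded on the ball of radius $R$, uniformly in $N$. If $\|P_nG\|<2R$, then $\phi(G)\le C$, and the right-hand side is nonpositive once $C$ is large enough.

Since $\Theta$ is convex, all other contributions to the left-hand side of \eqref{flux} are nonnegative. So that side is at least $cm_N-C$. As $p'>1$, it follows that $\sup_Nm_N<\infty$. Monotone convergence gives (iii).
\end{proof}

\subsection{Some consequences of Theorem \ref{main}}
The carr\'e du champ identity and the solvability of the stationary Hamilton--Jacobi--Bellman equation were derived from essential $m$-dissipativity in \cite[Sections 5 and 6]{GM}. The same arguments now apply in the larger range, and we include them for completeness.

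\begin{corollary}
Let the assumptions of Theorem \ref{main} hold with $p=2$.
\begin{enumerate}
\item[(i)] The maps $\varphi\mapsto\sqrt QD\varphi\in L^2(\eta;\H)$ and $\varphi\mapsto\varphi(\cdot+G)-\varphi\in L^2(\eta\otimes\lambda)$ extend continuously from $\sE$ to $D(\overline{\cN_0})$ with the graph norm. With the same notation for the extensions,
\[
-2\int\varphi\,\overline{\cN_0}\varphi\d\eta=\int\|\sqrt QD\varphi\|^2\d\eta+\iint\big(\varphi(u+G(z))-\varphi(u)\big)^2\lambda(\mathrm{d}z)\,\eta(\mathrm{d}u).
\]
\item[(ii)] If $g:\H\to\R$ is Lipschitz, $\kappa>\frac12\operatorname{Lip}(g)^2$ and $f\in L^2(\eta)$, then the equation
\[
\kappa\varphi-\overline{\cN_0}\varphi+g(\sqrt QD\varphi)=f
\]
has a unique solution $\varphi\in D(\overline{\cN_0})$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $\varphi\in\sE$, integrate against $\eta$ the identity
\[
\cN_0(\varphi^2)=2\varphi\cN_0\varphi+\|\sqrt QD\varphi\|^2+\int_Z(\varphi(\cdot+G)-\varphi)^2\d\lambda .
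\]
This proves the identity in (i) on $\sE$ and shows that both maps are bounded for the graph norm. Then (i) follows by density.

If $\varphi=(\kappa-\overline{\cN_0})^{-1}\psi$, then (i) gives
\[
\frac12\int\|\sqrt QD\varphi\|^2\d\eta\le\int(\psi\varphi-\kappa\varphi^2)\d\eta\le\frac1{4\kappa}\int\psi^2\d\eta .
\]
Hence $\psi\mapsto f-g\big(\sqrt QD(\kappa-\overline{\cN_0})^{-1}\psi\big)$ is a strict contraction of $L^2(\eta)$, which proves (ii).
\end{proof}

\end{document}
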